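\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ceq}{\equiv_c}
\newcommand{\dual}{\textsc{Dual}}
\newcommand{\prune}{\textsc{Prune}}

\title{Conditional Redundancy of CNF Formulae:\\ A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two sets of clauses are conditionally equivalent if every revision by maximal
consistent subsets gives the same result on both. A set may be conditionally
equivalent to a proper subset although none of its clauses can be deleted
alone. We show that recognizing such sets is in coNP. We then classify this
problem, and conditional equivalence itself, for every class of clauses that
is defined by the numbers of positive and negative literals and is closed
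under subclauses. Both problems are polynomial, polynomially equivalent to
monotone dualization, or coNP-complete. In particular, they are polynomial for
3CNF and Horn formulae and coNP-complete for 4CNF formulae. For monotone
clauses they are neither polynomial nor coNP-complete, assuming the
Exponential Time Hypothesis.
\end{abstract}

\tableofcontents

\section{Introduction}

A clause that follows from the rest of a knowledge base may still be worth
keeping. When new information forces some clauses to be retracted, it can
survive the clauses that implied it. If a knowledge base is going to be
revised, a part of it can safely be deleted only when no revision reveals the
deletion.

Liberatore~\cite{Lib05} studied this form of redundancy for the revision of
Fagin, Ullman and Vardi~\cite{FUV83} and Ginsberg~\cite{Gin86}. It is based on
\emph{conditional equivalence}, which that paper credits to Liberatore and
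Zhao. He proved that checking whether a CNF formula contains a conditionally
redundant clause is coNP-complete. He also observed that
\[
\{a\vee b,\ a\vee\neg b,\ a\vee c,\ a\vee\neg c\}
\]
contains no such clause, and yet its last two clauses can be deleted together.
His complexity results concern the deletion of one clause. The example raises
another question: \emph{how hard is it to tell whether some group of clauses
can be deleted?}

There are reasons to expect this to be difficult. The definition asks for a
subset that passes all revisions, which suggests $\Sigma^p_2$. For the
background of a default theory, the step from one clause to a group does cost
a level of the polynomial hierarchy~\cite{Lib08b}. Moreover, answering a query
after a single given revision is $\Pi^p_2$-complete, and is coNP-complete for
Horn formulae~\cite{EG92}.

The problem is in fact in coNP, and on many classes of formulae it is easier
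than satisfiability, unless P${}={}$NP. For example, one can decide in
polynomial time whether two 3CNF formulae agree under all revisions, while
deciding whether they have the same models is coNP-complete.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
Clauses & Some clause & Some group can be deleted;\\
        & can be deleted & conditional equivalence\\
\hline
at most three literals & P & P\\
Horn or binary & P & P\\
at most two literals of each sign & P & P\\
monotone & P & equivalent to \dual\\
at most four literals & coNP-complete & coNP-complete\\
arbitrary & coNP-complete \cite{Lib05} & coNP-complete\\
\hline
\end{tabular}
\caption{Some cases of the classification (Theorem~\ref{main})}
\label{summary}
\end{table}

Our main result covers every class of clauses that is defined by the numbers
of positive and negative literals and is closed under subclauses.
Table~\ref{summary} shows some cases. A clause is monotone if all its literals
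have the same sign, and \dual\ is the duality problem for monotone Boolean
functions. This problem is solvable in quasi-polynomial time~\cite{FK96}.
Kobayashi, Kurita and Wasa~\cite{KKW26} recently proved that it is not
polynomial under the Exponential Time Hypothesis (ETH). Under ETH, the three
levels of the classification are therefore distinct.

Two properties account for the upper bounds. First, a proof that a subset is
not equivalent to the whole formula either tells which further clauses must be
deleted, or shows that no further deletion helps. Second, if two CNF formulae
are not conditionally equivalent, this shows on two assignments that differ in
at most two variables.

Besides~\cite{Lib05}, the closest work is that of Faber, Truszczy\'nski and
Woltran~\cite{FTW13}. They characterize the equivalence of preference theories
under added hard constraints by the equality of their strict preference
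orders, and Lemma~\ref{order} below is a statement of that kind. Kaznatcheev,
Cohen and Jeavons~\cite{KCJ20} compare valued constraint instances by how they
order neighboring assignments, which is the analogue of our condition (C1).
Redundancy in sequences of lexicographic revisions is coNP-complete even for
Horn formulae~\cite{Lib24}. Logical equivalence of Boolean constraints has a
dichotomy~\cite{BHRV02} along the classes of Schaefer~\cite{Sch78}; the
boundary for conditional equivalence turns out to be a different one.

We also consider irredundant equivalent subsets. For arbitrary CNF formulae,
the six problems about them that were classified in~\cite{Lib05} keep their
complexity when logical equivalence is replaced by conditional equivalence.

\section{Conditional Equivalence and Redundancy}

A clause is a set of literals without a complementary pair. A CNF formula is a
finite set of nonempty clauses; the auxiliary sets of clauses built in the
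proofs may also contain the empty clause, which is false. Assignments are over
a finite alphabet that includes all variables under consideration. Two
assignments are \emph{neighbors} if they differ in exactly one variable.

The revision $\Pi*\Gamma$ is the conjunction of $\Gamma$ with the disjunction
of the maximal subsets of $\Pi$ that are consistent with $\Gamma$.

\begin{definition}
$\Pi$ and $\Sigma$ are conditionally equivalent, written $\Pi\ceq\Sigma$, if
$\Pi*\Gamma\equiv\Sigma*\Gamma$ for every propositional formula $\Gamma$.
\end{definition}

\begin{definition}
A clause $\gamma\in\Pi$ is conditionally redundant if
$\Pi\setminus\{\gamma\}\ceq\Pi$. The formula $\Pi$ is subset-redundant if
$\Sigma\ceq\Pi$ for some proper subset $\Sigma$ of $\Pi$.
\end{definition}

Let $S_\Pi(\omega)$ be the set of clauses of $\Pi$ satisfied by $\omega$. We
write $\sigma\leq_\Pi\omega$ for $S_\Pi(\sigma)\subseteq S_\Pi(\omega)$, and
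$\sigma<_\Pi\omega$ for strict containment. If the two sets are equal, we say
that $\sigma$ and $\omega$ are \emph{tied} in $\Pi$.

\begin{lemma}
\label{order}
$\Pi\ceq\Sigma$ if and only if $<_\Pi$ and $<_\Sigma$ coincide.
\end{lemma}

\begin{proof}
The models of $\Pi*\Gamma$ are the $<_\Pi$-maximal elements among the models of
$\Gamma$~\cite{Lib05}, so the order determines all revisions. Conversely, if
the models of $\Gamma$ are exactly $\sigma$ and $\omega$, then
$\sigma<_\Pi\omega$ holds if and only if $\sigma$ is not a model of
$\Pi*\Gamma$.
\end{proof}

A \emph{witness} for $\Pi$ and $\Sigma$ is a pair $(\sigma,\omega)$ for which
exactly one of $\sigma<_\Pi\omega$ and $\sigma<_\Sigma\omega$ holds. When
$\Sigma$ is a subset of $\Pi$, a witness also gives information about all
subsets of $\Sigma$.

\begin{lemma}
\label{pruning}
Let $\Sigma\subseteq\Pi$, and let $(\sigma,\omega)$ be a witness for them.
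\begin{enumerate}
\item If $\sigma<_\Pi\omega$, no subset of $\Sigma$ is conditionally
equivalent to $\Pi$.
\item If $\sigma<_\Sigma\omega$, the nonempty set
$D=S_\Sigma(\omega)\setminus S_\Sigma(\sigma)$ is disjoint from every subset of
$\Sigma$ that is conditionally equivalent to $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\sigma\leq_\Sigma\omega$ holds but is not strict. The two
assignments are then tied in $\Sigma$ and in all its subsets. In the second
case, every $\Sigma'\subseteq\Sigma$ that meets $D$ has
$\sigma<_{\Sigma'}\omega$, while $\Pi$ does not.
\end{proof}

This gives a procedure $\prune(\Pi,\Sigma)$. It looks for a witness, and
returns $\Sigma$ if there is none. On a witness of the first kind it fails. On
a witness of the second kind it replaces $\Sigma$ with $\Sigma\setminus D$ and
starts again.

\begin{corollary}
\label{largest}
$\prune(\Pi,\Sigma)$ makes at most $|\Sigma|+1$ searches for a witness. It fails
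if no subset of $\Sigma$ is conditionally equivalent to $\Pi$. Otherwise it
returns such a subset, which contains all the others.
\end{corollary}

In particular, the conditionally equivalent subsets of $\Pi$ are closed under
union, and $\Pi$ is subset-redundant if and only if
$\prune(\Pi,\Pi\setminus\{\gamma\})$ succeeds for some $\gamma\in\Pi$.

Nothing so far depends on the elements of $\Pi$ being clauses. Their form
matters when a witness has to be found.

\begin{definition}
The residue of a literal $l$ in $\Pi$ is
\[
\Pi_l=\{\gamma\setminus\{l\}\mid \gamma\in\Pi,\ l\in\gamma\}.
\]
\end{definition}

\begin{lemma}
\label{cube}
$\sigma\leq_\Pi\omega$ if and only if $\omega\models\Pi_l$ for every literal
$l$ that is true in $\sigma$ and false in $\omega$.
\end{lemma}

\begin{proof}
The relation fails exactly when a clause falsified by $\omega$ contains a
literal $l$ true in $\sigma$. This is the same as $\omega$ falsifying both $l$
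and $\Pi_l$.
\end{proof}

We use two consequences of this lemma. First, the set
\[
Q_\Pi(\omega)=\{\sigma\mid\sigma\leq_\Pi\omega\}
\]
is a subcube: it fixes some variables to their values in $\omega$ and leaves
the others free. It is determined by $\omega$ and the values of the residues at
$\omega$.

Second, let $l$ be false in $\omega$, and let $\omega^l$ be the neighbor of
$\omega$ that makes $l$ true. Neither $\Pi_l$ nor $\Pi_{\neg l}$ mentions the
variable of $l$. Therefore
\begin{equation}
\label{edge}
\omega^l\leq_\Pi\omega \iff \omega\models\Pi_l,
\qquad
\omega\leq_\Pi\omega^l \iff \omega\models\Pi_{\neg l}.
\end{equation}

Comparing neighbors is not enough to establish equivalence. The formulae
$\{x\}$ and $\{x,y,\neg y\}$ have the same strict comparisons between
neighbors, but only the first puts $\neg x\wedge\neg y$ below $x\wedge y$. The
next theorem shows that it is enough to go one step further. In sums and
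differences, formulae stand for their truth values $0$ and $1$.

\begin{theorem}
\label{local}
Two CNF formulae $\Pi$ and $\Sigma$ are conditionally equivalent if and only
if the following conditions hold at every assignment, for all literals $l$ and
$k$:
\begin{description}
\item[(C1)] $\Pi_l-\Pi_{\neg l}=\Sigma_l-\Sigma_{\neg l}$;
\item[(C2)] if $\neg l\wedge\Pi_l\wedge\neg\Pi_{\neg l}$ is true, then
$\Pi_k=\Sigma_k$.
\end{description}
If a condition fails at $\omega$, there is a witness whose two assignments are
among $\omega$ and its neighbors.
\end{theorem}

\begin{proof}
By (\ref{edge}), condition (C1) holds at $\omega$ exactly when $<_\Pi$ and
$<_\Sigma$ compare $\omega$ with each of its neighbors in the same way. The
premise of (C2) says that $\omega^l<_\Pi\omega$. Given (C1), condition (C2) is
therefore symmetric in $\Pi$ and $\Sigma$.

\medskip\noindent\textbf{The conditions are necessary.}
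A failure of (C1) directly gives a witness. Suppose that (C1) holds at $\omega$
for all literals, and that (C2) fails there for $l$ and $k$. Then $\omega^l$ is
strictly below $\omega$ in both orders. By symmetry, assume $\Pi_k=0$ and
$\Sigma_k=1$ at $\omega$. By (C1), also $\Pi_{\neg k}=0$ and
$\Sigma_{\neg k}=1$. The variable $y$ of $k$ is not the variable of $l$,
because $\Pi_l=1$.

Let $\omega'$ be $\omega$ with $y$ flipped. It is tied with $\omega$ in
$\Sigma$, so $\omega^l<_\Sigma\omega'$. On the other hand, $\omega'$ falsifies
both $\Pi_y$ and $\Pi_{\neg y}$, and differs from $\omega^l$ on $y$.
Lemma~\ref{cube} gives $\omega^l\not\leq_\Pi\omega'$. Hence
$(\omega^l,\omega')$ is a witness.

\medskip\noindent\textbf{The conditions are sufficient.}
We first prove the following claim, which by symmetry also holds with $\Pi$ and
$\Sigma$ exchanged.
\begin{quote}
$(*)$ If some assignment is strictly below $\omega$ in $\Pi$, then some
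assignment is strictly below $\omega$ in $\Sigma$, and
$Q_\Sigma(\omega)=Q_\Pi(\omega)$.
\end{quote}
Let $Q=Q_\Pi(\omega)$. Since $Q$ is a subcube, it contains a path of neighbors
from $\omega$ to an assignment strictly below $\omega$. Cut this path at the
first assignment $\tau$ that is not tied with $\omega$ in $\Pi$:
\[
\omega=\omega_0,\ \omega_1,\ \ldots,\ \omega_t,\ \tau.
\]
We have $\tau<_\Pi\omega_t$. By (C2), every literal has residues of equal value
in $\Pi$ and $\Sigma$ at $\omega_t$. Thus
$Q_\Sigma(\omega_t)=Q_\Pi(\omega_t)=Q$.

We now go back along the path. If $Q_\Sigma(\omega_i)=Q$ and $i>0$, then
$\omega_{i-1}\leq_\Sigma\omega_i$. These two neighbors are tied in $\Pi$, so by
(C1) the comparison is not strict in $\Sigma$. They are therefore tied in
$\Sigma$, and $Q_\Sigma(\omega_{i-1})=Q$. It follows that $Q_\Sigma(\omega)=Q$
and that $\omega$ is tied with $\omega_t$ in $\Sigma$. Condition (C1) also gives
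$\tau<_\Sigma\omega_t$, hence $\tau<_\Sigma\omega$. This proves $(*)$.

Now let $\sigma<_\Pi\omega$. By $(*)$ we have $\sigma\leq_\Sigma\omega$, and
some assignment is strictly below $\omega$ in $\Sigma$. If $\sigma$ and $\omega$
were tied in $\Sigma$, that assignment would also be strictly below $\sigma$.
The symmetric form of $(*)$ would give
$Q_\Pi(\sigma)=Q_\Sigma(\sigma)\ni\omega$, contradicting $\sigma<_\Pi\omega$.
Hence $\sigma<_\Sigma\omega$. The opposite inclusion follows by symmetry, and
Lemma~\ref{order} completes the proof.
\end{proof}

For a single clause, the conditions become much simpler.

\begin{corollary}
\label{single}
A clause $\gamma$ is conditionally redundant in $\Pi$ if and only if
$(\Pi\setminus\{\gamma\})_l\equiv\Pi_l$ for every $l\in\gamma$.
\end{corollary}

\begin{proof}
If $l\in\gamma$, deleting $\gamma$ does not change the residue of $\neg l$.
Condition (C1) then forces the two residues of $l$ to be equivalent.
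Conversely, if every residue is preserved up to equivalence, (C1) and (C2) hold.
\end{proof}

The informal description of conditional equivalence in~\cite{Lib05} also asks
for logical equivalence. This requirement is almost always automatic.

\begin{corollary}
\label{logical}
Conditionally equivalent nonempty CNF formulae are logically equivalent.
\end{corollary}

\begin{proof}
Let $\Pi\ceq\Sigma$ and $\omega\models\Pi$. Every assignment is in
$Q_\Pi(\omega)$, and one that falsifies a clause of $\Pi$ is strictly below
$\omega$. By $(*)$, every assignment is in $Q_\Sigma(\omega)$. Each clause of
$\Sigma$ is satisfied by some assignment, and therefore by $\omega$. The other
direction is symmetric.
\end{proof}

The exception is illustrated by $\{x,\neg x\}\ceq\emptyset$. To require logical
equivalence as well, it suffices to declare $\emptyset$ equivalent only to
itself, and to count a run of \prune\ that returns $\emptyset$ as a failure. The
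complexity results below hold under either convention.

One might hope to test subset-redundancy by trying all small groups of clauses.
This does not work, even for short clauses.

\begin{theorem}
\label{many}
For every $n\geq3$ there is a consistent, subset-redundant 3CNF formula on
$n+1$ variables such that each conditionally equivalent proper subset omits at
least $n-1$ clauses.
\end{theorem}

\begin{proof}
With indices modulo $n$, let
\begin{eqnarray*}
\Sigma&=&\{\neg x_i\vee x_j\mid i\neq j\},\\
\Pi&=&\Sigma\cup\{a\vee\neg x_i\vee x_{i+1},\
\neg a\vee\neg x_{i+1}\vee x_i\mid 1\leq i\leq n\}.
\end{eqnarray*}
Call an assignment constant if it gives all $x_i$ the same value. The constant
assignments are the models of both formulae. A non-constant assignment
falsifies, for each $i$, a clause of $\Sigma$ that mentions $x_i$. Two
non-constant assignments can thus be comparable only if they agree on all
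$x_i$. If they also differ on $a$, they are tied in $\Sigma$ and incomparable in
$\Pi$. In both formulae, therefore, $\sigma<\omega$ means that $\omega$ is
constant and $\sigma$ is not. Hence $\Sigma\ceq\Pi$.

Let $\Pi'\subset\Pi$ be conditionally equivalent to $\Pi$.

\begin{description}
\item[$\Pi'$ omits $\neg x_i\vee x_j$.]
Make $x_i$ true and all other $x_h$ false, and make $a$ true exactly if
$i=j-1$. The only false clause of $\Pi_{x_j}$ is $\neg x_i$. Thus $\Pi_{x_j}=0$
and $\Pi'_{x_j}=1$, and (C1) gives $\Pi'_{\neg x_j}=1$. Consequently $\Pi'$ also
omits the $n-2$ clauses $\neg x_j\vee x_h$ with $h\neq i,j$.

\item[$\Pi'$ omits a ternary clause.]
The residues $\Pi_a$ and $\Pi_{\neg a}$ are two opposite cycles of
implications. They are equivalent, so (C1) gives $\Pi'_a\equiv\Pi'_{\neg a}$.
Entailing an implication of one cycle takes the path of $n-1\geq2$ implications
that goes around the other. Entailing two of them takes the whole other cycle.
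Hence $\Pi'_a$ and $\Pi'_{\neg a}$ are both whole cycles or both empty, and
$\Pi'$ omits all $2n$ ternary clauses.\qedhere
\end{description}
\end{proof}

\section{Complexity Results}

A clause has \emph{type} $(p,q)$ if it has $p$ positive and $q$ negative
literals. It is Horn if $p\leq1$, dual Horn if $q\leq1$, binary if $p+q\leq2$,
positive if $q=0$, negative if $p=0$, and monotone if it is positive or
negative.

\begin{definition}
A language is a set $T$ of types, possibly infinite, such that $(p,q)\in T$
implies $(p',q')\in T$ whenever $0\leq p'\leq p$ and $0\leq q'\leq q$. A
$T$-formula is a CNF formula whose clauses have types in $T$.
\end{definition}

In a $T$-formula, the residues of positive and of negative literals have types
in the languages
\[
T^+=\{(p,q)\mid(p+1,q)\in T\},\qquad T^-=\{(p,q)\mid(p,q+1)\in T\},
\]
respectively. We call a language binary, Horn, or dual Horn if all its types
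are. For these languages, satisfiability and the entailment of a clause are
polynomial, also after fixing some variables.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
 & Types $(p,q)$ & $T^+$ & $T^-$\\
\hline
$T_1$ & $p+q\leq3$ & binary & binary\\
$T_2$ & $p\leq1$ or $p+q\leq2$ & Horn & Horn\\
$T_3$ & $q\leq1$ or $p+q\leq2$ & dual Horn & dual Horn\\
$T_4$ & $p\leq2$ and $q\leq2$ & Horn & dual Horn\\
$T_5$ & $p=0$, or $p+q\leq3$ and $(p,q)\neq(2,1)$ & binary & Horn\\
$T_6$ & $q=0$, or $p+q\leq3$ and $(p,q)\neq(1,2)$ & dual Horn & binary\\
$T_7$ & $p=0$ or $q=0$ or $p+q\leq2$ & dual Horn & Horn\\
\hline
\end{tabular}
\caption{The maximal languages with tractable residues}
\label{seven}
\end{table}

\begin{lemma}
\label{languages}
A language $T$ is contained in one of $T_1,\ldots,T_7$ of Table~\ref{seven} if
and only if each of $T^+$ and $T^-$ is binary, Horn, or dual Horn.
\end{lemma}

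\begin{proof}
Each property of $T^+$ and $T^-$ amounts to a condition on all $(p,q)\in T$:
\begin{center}
\begin{tabular}{llll}
 & binary & Horn & dual Horn\\
\hline
$T^+$ & $p=0$ or $p+q\leq3$ & $p\leq2$ & $p=0$ or $q\leq1$\\
$T^-$ & $q=0$ or $p+q\leq3$ & $q=0$ or $p\leq1$ & $q\leq2$
\end{tabular}
\end{center}
Seven of the nine pairs of conditions define $T_1,\ldots,T_7$. The other two
pairs are (binary, dual Horn) and (Horn, binary), and both imply $p+q\leq3$.
\end{proof}

Each $T_i$ contains $(2,0)$, $(0,2)$ and a type with three literals.
Satisfiability is therefore NP-complete, and logical equivalence coNP-complete,
for all seven languages~\cite{Sch78,BHRV02}.

The problem \dual\ is the following: given a set $F$ of positive clauses and a
set $G$ of negative clauses, decide whether $G\equiv\neg F$. We use three known
facts about it. It is solvable in time $N^{o(\log N)}$ on inputs of size
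$N$~\cite{FK96}. It is polynomial if the clauses of one of the two sets have
bounded length~\cite{EG95}. Under ETH it has no algorithm running in time
$N^{o(\sqrt{\log N/\log\log N})}$~\cite{KKW26}.

The obstacle to checking (C1) is that it combines the residues of opposite
literals. For $T_4,\ldots,T_7$, the satisfiability of such a conjunction is
NP-complete. However, we only need to test a conjunction $F\wedge G$ when a CNF
for $F\vee G$ is already known.

\begin{lemma}
\label{conjunction}
Let $T$ be contained in some $T_i$. Let $F$ have types in one of $T^+,T^-$, let
$G$ and $E$ have types in the other, and suppose that $E\equiv F\vee G$. Then
one can find a model of $F\wedge G$, or establish that there is none, in
polynomial time with an oracle for \dual. The oracle is not needed if $i\leq6$
or if $T$ omits some monotone type.
\end{lemma}

\begin{proof}
For $i\leq3$ the formula $F\wedge G$ is binary, Horn, or dual Horn. Negating
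all variables turns $T_6$ into $T_5$. It remains to treat $T_7$, $T_5$ and
$T_4$. We may assume that $F$ is satisfiable.

Since $F\models E$, each clause of $E$ contains a prime implicate of $F$. We
find one by deleting literals as long as the clause remains entailed by $F$.
Let $M$ be the set of the clauses so obtained. We have $F\models M\models E$.
Hence
\begin{equation}
\label{promise}
M\models F\vee G,
\end{equation}
and the models of $F\wedge G$ are those of $M\wedge F\wedge G$. We call them
\emph{solutions}. The clauses of $M$ are subclauses of clauses of $E$, and they
are derivable from $F$ by resolution. These two facts restrict their form in
each case. Once that form is established, the roles of $F$ and $G$ are
symmetric.

\medskip\noindent\textbf{The language $T_7$.}
The types of $T_7^+$ are those of positive clauses and negative units. The types
of $T_7^-$ are those of negative clauses and positive units. Both kinds of
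formulae are closed under resolution, so $M$ consists of unit clauses.

Apply unit propagation to $M\wedge F\wedge G$. If it finds no contradiction,
nothing is left of $M$. What is left of $F$ and $G$ is a positive set and a
negative set, whose disjunction is valid by (\ref{promise}). Their conjunction
is unsatisfiable exactly if one is the negation of the other, which is an
instance of \dual. Fixing a variable preserves this situation, so a solution can
be found one variable at a time. If $T$ omits a monotone type, one of the two
sets has clauses of bounded length, and these instances are polynomial.

\medskip\noindent\textbf{The language $T_5$.}
Here $M$ is binary and Horn. We may assume that $F$ is binary, and that $G$
consists of negative clauses and binary Horn clauses. Move the clauses of $G$
that are not negative into $M$. This preserves the solutions, the form of $M$,
and (\ref{promise}).

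Identify an assignment with its set of true variables. Since $G$ is now
negative, if there is a solution then some minimal model of $M\wedge F$ is one.
Suppose that a minimal model $\mu$ of $M\wedge F$ falsifies $\beta\in G$. The
least model $\nu$ of the Horn formula $M\wedge\neg\beta$ is contained in $\mu$,
and it satisfies $F$ by (\ref{promise}). Thus $\mu=\nu$. At most $|G|$ minimal
models of $M\wedge F$ therefore falsify $G$, and it is enough to list $|G|+1$
minimal models, or all of them if there are fewer.

This takes polynomial time (compare~\cite{KSS00}). A set $Y$ contains a model of
$M\wedge F$ exactly if $M\wedge F$ does not entail $\bigvee_{x\notin Y}x$, that
is, if $Y$ meets all positive prime implicates of $M\wedge F$. When $M\wedge F$
is satisfiable, these have one or two literals. The minimal models are then the
minimal vertex covers of a graph with loops, which can be listed with polynomial
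delay~\cite{JYP88}.

\medskip\noindent\textbf{The language $T_4$.}
Here $M$ is both Horn and dual Horn, so it consists of units and implications
between variables. We may assume that $F$ is Horn and $G$ is dual Horn. We give
a recursive algorithm for all triples $(M,F,G)$ of this form that satisfy
(\ref{promise}), where $M$ may also contain the empty clause. Let the clauses of
$F$ and $G$ have at most $r$ and $s$ literals; initially $r=s=3$.

If $M\models G$, the solutions are the models of the Horn formula $M\wedge F$.
If $M\models F$, they are the models of the dual Horn formula $M\wedge G$. By
(\ref{promise}), one of these cases applies when $r=0$ or $s=0$, because $F$ or
$G$ is then constant.

Otherwise, substitute the values of the variables fixed by $M$, identify the
variables that $M$ makes equivalent, and discard tautologies. This preserves
the form of the triple. The models of $M$ are now the upward closed sets of a
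partial order. Each of them can be emptied by removing one minimal element at a
time, so any two are joined by a path of neighboring models of $M$.

Some model of $M$ is not a solution. Hence, if solutions exist, there are a
solution $\omega$ and a literal $l$ false in $\omega$ such that $\omega^l$
satisfies $M$ and falsifies a clause $\beta$ of $F$ or $G$. This clause contains
$\neg l$. We try all such pairs $(l,\beta)$. Suppose $\beta\in G$; the other
case is symmetric. Writing $|_l$ for the simplification that makes $l$ true,
define on the remaining variables
\[
M'=M|_l\wedge M|_{\neg l}\wedge\neg(\beta\setminus\{\neg l\}),
\qquad F'=F_l,\qquad G'=G|_{\neg l}.
\]
Let $\rho\models M'$. Its extension by $l$ satisfies $M$ and falsifies $G$, so
it satisfies $F$. In particular, $\rho$ satisfies the clauses of $F$ that do not
mention the variable of $l$. The extension of $\rho$ by $\neg l$ therefore
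satisfies $F$ if and only if $\rho\models F'$. This extension also satisfies
$M$, and it satisfies $G$ if and only if $\rho\models G'$.

It follows that $M'\models F'\vee G'$, and that each solution of the new triple
extends by $\neg l$ to a solution of the old one. Conversely, for the right pair
$(l,\beta)$, the restriction of $\omega$ solves the new triple. The new triple
has the required form, and the clauses of $F'$ have at most $r-1$ literals. The
recursion has depth at most six and polynomial branching, so it takes polynomial
time.
\end{proof}

All other tests required by Theorem~\ref{local} are simpler.

\begin{lemma}
\label{find}
Let $T$ be contained in some $T_i$. Given two $T$-formulae, one can find a
witness, or establish that there is none, in polynomial time with an oracle for
\dual. The oracle is not needed if $i\leq6$ or if $T$ omits some monotone type.
\end{lemma}

\begin{proof}
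By Theorem~\ref{local}, it is enough to look for an assignment that violates
(C1) or (C2). Call a formula \emph{easy} if it is a conjunction of literals, of
residues of literals that all have the same sign, and of at most two arbitrary
negated residues. A model of an easy formula can be found in polynomial time: we
try all ways of choosing a clause to falsify in each negated residue, and what
remains is binary, Horn, or dual Horn.

Condition (C1) can be written $\Pi_l+\Sigma_{\neg l}=\Sigma_l+\Pi_{\neg l}$. It
is therefore the same as
\begin{eqnarray}
\Pi_l\vee\Sigma_{\neg l}&\equiv&\Sigma_l\vee\Pi_{\neg l},\label{or}\\
\Pi_l\wedge\Sigma_{\neg l}&\equiv&\Sigma_l\wedge\Pi_{\neg l}.\label{and}
\end{eqnarray}
We check (\ref{or}), (\ref{and}) and (C2) in this order, each for all literals,
and stop at the first violation.

Up to exchanging $\Pi$ with $\Sigma$, or $l$ with $\neg l$, or both, a violation
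of (\ref{or}) is a model of $\Pi_l\wedge\neg\Sigma_l\wedge\neg\Pi_{\neg l}$.
This formula is easy.

Up to the same exchanges, a violation of (\ref{and}) is a model of
$\Pi_l\wedge\Sigma_{\neg l}\wedge\neg\Sigma_l$. For each clause of $\Sigma_l$,
make its literals false, and let $F$, $G$, $E$ be the resulting simplifications
of $\Pi_l$, $\Sigma_{\neg l}$, $\Pi_{\neg l}$. Since (\ref{or}) has been
verified, $E\equiv F\vee G$. Lemma~\ref{conjunction} finds a model of
$F\wedge G$ if there is one.

Once (C1) is verified, we have $\Pi_k-\Sigma_k=\Pi_{\neg k}-\Sigma_{\neg k}$. It
is thus enough to check (C2) when $k$ has the same sign as $l$. A violation is a
model of $\neg l\wedge\Pi_l\wedge\neg\Pi_{\neg l}$ conjoined with either
$\Pi_k\wedge\neg\Sigma_k$ or $\Sigma_k\wedge\neg\Pi_k$. Both formulae are easy.
\end{proof}

We now turn to hardness. In both reductions, the formula produced has only one
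proper subset that could be conditionally equivalent to it. This follows the
method used in~\cite{Lib05}, where most clauses of an instance are made
irredundant by construction.

\begin{lemma}
\label{hard}
If $T$ is contained in none of $T_1,\ldots,T_7$, then conditional equivalence,
subset-redundancy, and the presence of a conditionally redundant clause are
coNP-hard for consistent $T$-formulae.
\end{lemma}

\begin{proof}
By Lemma~\ref{languages} and symmetry, we may assume that $T^+$ is neither
binary, Horn, nor dual Horn. It then contains $(2,0)$, $(0,2)$, and a type $t$
with three literals.

Let $\Gamma$ be a nonempty formula with three literals in each clause. Using a
new variable $z$, we can replace an occurrence of $x$ with $\neg z$ and add the
clause $x\vee z$. Similarly, we can replace an occurrence of $\neg x$ with $z$
and add $\neg x\vee\neg z$. Both steps preserve satisfiability and reverse the
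sign of the occurrence. Apply one or two steps at each position of each clause
of $\Gamma$, so that the clause gets type $t$. The resulting formula $\Phi$ has
types in $T^+$. Its clauses have at least two literals, and no two of them share
more than one variable. With a new variable $a$, let
\[
\Sigma=\{a\vee\gamma\mid\gamma\in\Phi\},\qquad\Pi=\Sigma\cup\{a\}.
\]
These are consistent $T$-formulae.

Let $\gamma\in\Phi$, and let $x$ be one of its variables. Make $a$ and all
literals of $\gamma$ false. Every other clause of $\Phi$ that mentions $x$ has a
further variable. These variables are distinct and do not occur in $\gamma$, so
we can use them to satisfy those clauses. Complete the assignment arbitrarily.
Flipping $x$ now changes the value of $a\vee\gamma$ and of no other clause of
$\Pi$. By Lemma~\ref{order}, every conditionally equivalent subset of $\Pi$
contains $a\vee\gamma$.

All three problems thus come down to whether $\Sigma\ceq\Pi$. We have
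$\Sigma_a=\Phi$, while $\Pi_a$ contains the empty clause. By
Corollary~\ref{single}, $\Sigma\ceq\Pi$ if and only if $\Gamma$ is
unsatisfiable.
\end{proof}

For monotone clauses, Corollary~\ref{single} makes the deletion of one clause
easy to check. The hardness has to come from a group of clauses that can only be
deleted together.

\begin{lemma}
\label{dualhard}
\dual\ has polynomial many-one reductions to conditional equivalence and to
subset-redundancy of consistent sets of monotone clauses.
\end{lemma}

\begin{proof}
Let $F$ be positive and $G$ negative, over the variables $X$. Disregarding
trivial instances, we may assume that both are nonempty and have no empty
clause. We may also assume that no clause contains another. Neither $F$ nor $G$
is then logically equivalent to a proper subset. With new variables $a,u,v$, let
\begin{eqnarray*}
\Sigma&=&\{x,\ \neg v\vee\neg x\mid x\in X\}\cup
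\{u,\ a\vee v,\ \neg a\vee\neg u\vee\neg v\}\cup
\{a\vee\alpha\mid\alpha\in F\},\\
\Pi&=&\Sigma\cup\{a\vee u\}\cup\{\neg a\vee\neg v\vee\beta\mid\beta\in G\}.
\end{eqnarray*}
All clauses are monotone. They are satisfied by the assignment $\omega_0$ that
makes $v$ false and all other variables true. The lemma follows from the three
facts below, in the first two of which $\Pi'$ is any conditionally equivalent
subset of $\Pi$.

\begin{description}
\item[$\Pi'$ contains $\Sigma$.]
Flipping $x\in X$, $u$, or $a$ in $\omega_0$ falsifies exactly one clause,
namely $x$, $u$, or $a\vee v$. These clauses are therefore in $\Pi'$. The
residues of $x$ and $u$ are then false in both formulae, and (C1) gives
$\Pi'_{\neg x}\equiv\Pi_{\neg x}$ and $\Pi'_{\neg u}\equiv\Pi_{\neg u}$.

When $a$ is false and $v$ is true, the only false clause of $\Pi_{\neg x}$ is
$\neg v$. Hence $\neg v\vee\neg x\in\Pi'$. The clause
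$\neg a\vee\neg u\vee\neg v$ is in $\Pi'$ because no other clause contains
$\neg u$. Finally, make $u$ and $v$ true. The residue of $\neg a$ is false in
both formulae, so (C1) gives $\Pi'_a=\Pi_a=F$ for all values of $X$. All clauses
$a\vee\alpha$ are therefore in $\Pi'$.

\item[If $\Pi'\neq\Pi$, then $\Pi'=\Sigma$ and $G\equiv\neg F$.]
Let $G'$ be the set of the $\beta\in G$ whose clause is in $\Pi'$. Make $u$
false and $v$ true. Then $\Pi_a=0$, $\Pi_{\neg a}=G$ and $\Pi'_{\neg a}=G'$, so
(C1) reads $G'=\Pi'_a+G$.

If $a\vee u\in\Pi'$, then $\Pi'_a=0$. This gives $G'\equiv G$, hence
$\Pi'=\Pi$. Otherwise $\Pi'_a=F$, and $G'=F+G$ for all values of $X$. Making all
of $X$ true satisfies $F$ and falsifies every negative clause, so $G'$ is empty.
Thus $\Pi'=\Sigma$ and $F+G=1$.

\item[If $G\equiv\neg F$, then $\Sigma\ceq\Pi$.]
Apart from the residues of $a$ and $\neg a$, the clauses of $\Pi\setminus\Sigma$
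contribute only to those of $u$, $\neg x$ and $\neg v$. There they are subsumed,
respectively, by the empty clause, by $\neg v$, and by some $\neg x$. These
residues are thus equivalent in $\Pi$ and $\Sigma$. For the remaining two we
have
\[
\Sigma_a-\Pi_a=\neg u\wedge v\wedge F,\qquad
\Sigma_{\neg a}-\Pi_{\neg a}=\neg u\wedge v\wedge\neg G.
\]
The right-hand sides are equivalent, so (C1) holds.

Condition (C2) can only fail at a model $\omega$ of $\neg u\wedge v\wedge F$.
Such a model falsifies $\Pi_a$, $\Pi_{\neg a}$ and $\Pi_u$, as well as $\Pi_x$
and $\Pi_{\neg x}$ for all $x\in X$. It makes some $x\in X$ true, so it also
falsifies $\Pi_{\neg v}$. Every literal false in $\omega$ thus has a false
residue, and the premise of (C2) does not hold at $\omega$.\qedhere
\end{description}
\end{proof}

We can now state the classification. Equivalence to \dual\ is meant under
polynomial-time Turing reductions.

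\begin{theorem}
\label{main}
Let $T$ be a language. For $T$-formulae, conditional equivalence and
subset-redundancy are both:
\begin{enumerate}
\item coNP-complete, if $T$ is contained in none of $T_1,\ldots,T_7$;
\item equivalent to \dual, if $T\subseteq T_7$ and $T$ contains all monotone
types;
\item polynomial, otherwise.
\end{enumerate}
The presence of a conditionally redundant clause is coNP-complete in the first
case and polynomial in the other two. The hardness results hold for consistent
formulae.
\end{theorem}

\begin{proof}
Membership: a witness can be verified in polynomial time, so conditional
equivalence and the presence of a redundant clause are in coNP. By
Corollary~\ref{largest}, $\Pi$ is not subset-redundant exactly if
$\prune(\Pi,\Pi\setminus\{\gamma\})$ fails for every $\gamma\in\Pi$. The
witnesses used in these $|\Pi|$ failing runs form a certificate of polynomial
size. Subset-redundancy is therefore in coNP as well.

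In the second and third cases, Lemma~\ref{find} decides equivalence and supplies
the witnesses for \prune. It needs the oracle only in the second case. In both
cases all residues are binary, Horn, or dual Horn, so the test of
Corollary~\ref{single} is polynomial.

Hardness is given by Lemmas~\ref{hard} and~\ref{dualhard}.
\end{proof}

The second case consists of exactly two languages: the monotone clauses, with or
without the clauses of type $(1,1)$. On them, under ETH, deleting one clause and
deleting a group have different complexity.

\begin{corollary}
For sets of monotone clauses, conditional equivalence and subset-redundancy are
solvable in time $N^{o(\log N)}$. Under ETH, they are neither polynomial nor
coNP-hard.
\end{corollary}

\begin{proof}
The upper bound and the absence of a polynomial algorithm carry over from
\dual~\cite{FK96,KKW26}. Hardness for coNP would give a quasi-polynomial
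algorithm for 3SAT, contradicting ETH.
\end{proof}

\section{Conditional I.E.S.'s}

An irredundant equivalent subset (I.E.S.) of a formula is a logically equivalent
subset that is minimal under inclusion~\cite{Lib05}. The conditional version is
what remains when no further group of clauses can be deleted.

\begin{definition}
A conditional I.E.S.\ of $\Pi$ is a set $\Sigma\subseteq\Pi$ such that
$\Sigma\ceq\Pi$ and $\Sigma$ is not subset-redundant.
\end{definition}

Logical equivalence of subsets can be expressed by conditional equivalence, at
the cost of one more literal in each clause.

\begin{lemma}
\label{lift}
Let $\Phi$ be a CNF formula over $X$, and let $a,b$ be new variables. For
$\Psi\subseteq\Phi$, let
\[
\Psi^*=\{a\vee\gamma\mid\gamma\in\Psi\}\cup\{x,\neg x\mid x\in X\}\cup\{b\}.
\]
The conditionally equivalent subsets of $\Phi^*$ are exactly the sets $\Psi^*$
with $\Psi\equiv\Phi$.
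\end{lemma}

\begin{proof}
Flipping $b$ changes the value of the clause $b$ only, so every conditionally
equivalent subset contains $b$. Let $l$ be a literal over $X$. Let $\sigma$ make
$a$ and $l$ true and $b$ false, and let $\omega$ be $\sigma$ with $l$ and $b$
flipped. The only clause satisfied by $\sigma$ and not by $\omega$ is $l$. Thus
$\sigma<\omega$ fails in $\Phi^*$, but holds in every subset that contains $b$
and omits $l$. Every conditionally equivalent subset therefore has the form
$\Psi^*$.

The residue of $a$ in $\Psi^*$ is $\Psi$. The truth values of all other residues
do not depend on $\Psi$. By Theorem~\ref{local}, $\Psi^*\ceq\Phi^*$ if and only
if $\Psi\equiv\Phi$.
\end{proof}

\begin{theorem}
The problems about conditional I.E.S.'s have the following complexity.
\begin{center}
\upshape
\begin{tabular}{lll}
Problem & CNF & 3CNF\\
\hline
$\Pi$ is its own conditional I.E.S. & NP-complete & P\\
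$\Sigma$ is a conditional I.E.S.\ of $\Pi$ & $\mathrm{D}^p$-complete & P\\
one of them has at most $k$ clauses & $\Sigma^p_2$-complete & NP-complete\\
all of them contain $\gamma$ & NP-complete & P\\
one of them contains $\gamma$ & $\Sigma^p_2$-complete & NP-complete\\
there is only one & $\Delta^p_2[\log n]$-complete & P\\
\hline
\end{tabular}
\end{center}
The four polynomial bounds hold for every language in the third case of
Theorem~\ref{main}. For these languages, a conditional I.E.S.\ can also be
computed in polynomial time.
\end{theorem}

\begin{proof}
Membership: the first problem is the complement of subset-redundancy. The second
adds a test of equivalence. The third and fifth are solved by guessing a subset
and solving the second. Every conditionally equivalent subset contains a
conditional I.E.S. Hence $\gamma$ is in all of them exactly if
$\prune(\Pi,\Pi\setminus\{\gamma\})$ fails, which is in NP.

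Let $\Pi_N$ be the set of these clauses. As in~\cite{Lib05}, uniqueness holds if
and only if $\Pi_N\ceq\Pi$: a unique conditional I.E.S.\ equals $\Pi_N$, and if
$\Pi_N\ceq\Pi$ then no proper superset of $\Pi_N$ is minimal. This takes two
rounds of parallel NP queries, and is therefore in
$\Delta^p_2[\log n]$~\cite{BH91}.

In the third case of Theorem~\ref{main}, the equivalence test and \prune\ are
polynomial, which gives the remaining upper bounds. A conditional I.E.S.\ is
obtained by passing to a conditionally equivalent proper subset as long as
\prune\ finds one.

Hardness: by Lemma~\ref{lift}, the map $\Psi\mapsto\Psi^*$ is a bijection from
the I.E.S.'s of $\Phi$ to the conditional I.E.S.'s of $\Phi^*$. It increases the
number of clauses by $2|X|+1$. The six problems for logical equivalence are
complete for the classes in the CNF column~\cite{Lib05}. The third and fifth are
NP-complete for 2CNF formulae~\cite{Lib08a}, and in that case $\Phi^*$ is in
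3CNF.
\end{proof}

\section{Conclusions}

Clauses that cannot be deleted one at a time can sometimes be deleted together,
and the groups involved can be arbitrarily large even in consistent 3CNF
formulae. Nevertheless, finding such a group takes only polynomially many
searches for a witness. A witness for two sets of clauses can in turn be found
by looking at the clauses that mention two variables. These facts lead to a
trichotomy for all languages of clause types closed under subclauses, with
monotone dualization as the intermediate level.

Some questions remain. The algorithm for $T_4$ has a large exponent, which we
have not tried to reduce. Lemma~\ref{pruning} holds for arbitrary sets of
formulae, but Theorem~\ref{local} relies on a clause being false exactly on a
subcube. Knowledge bases made of other constraints, such as parity equations,
therefore need a different argument. We have also not considered revisions that
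use priorities or that minimize the number of retracted clauses.

\end{document}
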